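# Selective Conformal Risk Control after Threshold Search: $m$ Reserved Labels Are Worth $m^2$

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that may abstain needs a confidence threshold, and this threshold is often tuned on the calibration labels. Such tuning voids the exact guarantee of Selective Conformal Risk Control (SCRC). We determine the cost of restoring it. An arbitrary search picks the threshold using $n$ labeled points, $m$ further points are held in reserve, and the prediction sets must be calibrated without changing the threshold. The cost is the unused risk plus the mean squared deviation of the realized risk from its target. Without a search, it is of order $1/n$.

Among methods valid for all exchangeable data, the optimal worst-case cost is of order $1/(m+1)$, so nothing improves on sample splitting. Among methods valid for all i.i.d. data, it is
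$$\min\{n^{-1/2},(m+1)^{-2}\}+n^{-1}$$
up to logarithmic factors. A reserve of about $\sqrt n$ labels is therefore necessary and sufficient to recover the $1/n$ rate after any search. The rate is attained by SCRC-R, a new procedure with an exact finite-sample guarantee. It treats the search as a black box, needs no stability assumption, and reruns the search $O(\log n)$ times.

## 1 Introduction

In applications such as medical screening, a prediction system should report its uncertainty and pass its hardest cases to a human. Conformal prediction addresses the first need by returning sets of labels with finite-sample guarantees [2, 3]. Selective classification addresses the second by allowing the system to abstain [4].

Xu, Guo and Wei [1] combine the two in Selective Conformal Risk Control (SCRC). A first threshold decides which inputs are accepted, and a second calibrates the prediction sets on those inputs. Their transductive variant, SCRC-T, is exactly valid under exchangeability. Their inductive variant, SCRC-I, assumes i.i.d. data and pays a concentration margin of order $n^{-1/2}$.

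The purpose of the framework is to obtain small sets, so [1] also searches over the first threshold. That search reads the calibration labels, and the authors note that their validity theorem does not cover its output. The same problem arises for any other use of the labels to tune abstention.

There are two standard remedies. One can calibrate on $m$ labels that the search has not seen, at a cost of order $1/m$. One can also reuse the $n$ tuning labels with a uniform margin, at a cost of order $n^{-1/2}$. To regain the usual conformal rate $1/n$, it appears necessary to withhold a constant fraction of the data from the search.

In this work, we show that about $\sqrt n$ labels are enough. We use the reserved points to replace a few tuning points, and we observe how the search responds. This response measures the bias caused by tuning, with noise of order $1/m$ up to logarithms. Evaluating the predictor on the reserve would give noise of order $1/\sqrt m$.

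Our contributions are as follows:

- We propose SCRC-R (for *replacement*). After any search, it controls the selective risk exactly, at cost $\tilde O(m^{-2}+n^{-1})$ (Theorem 3).
- We prove a lower bound that determines the optimal cost for every $m\le n$, up to logarithms. The reserve starts to help at $m\approx n^{1/4}$ and stops helping at $m\approx n^{1/2}$ (Theorem 4).
- We show that this gain is impossible under exchangeability alone, where sample splitting is optimal (Theorem 5).
- We show that the search of [1] can exceed its target risk by order $n^{-1/2}$. The polynomial gap between the two assumptions already appears for this search (Proposition 6).

## 2 Problem Formulation

Fix a classifier and a confidence score $g:\mathcal X\to[0,1]$. As in [1], a selective predictor is given by two thresholds $\theta=(\lambda_1,\lambda_2)$. An input $x$ is accepted when
$$I_{\lambda_1}(x)=\mathbf 1\{g(x)\ge 1-\lambda_1\}$$
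equals one, and it then receives a set $C_{\lambda_2}(x)$. The loss $L_{\lambda_2}(z)\in[0,1]$ at $z=(x,y)$ is non-increasing in $\lambda_2$. We assume $L_0=1$ and $L_1=0$. For miscoverage, this holds when the family runs from the empty set to the full label set.

The thresholds come from grids $\Lambda_1\ni 1$ and $\Lambda_2\supseteq\{0,1\}$ in $[0,1]$, each with at most $M$ points. A value of $\lambda_2$ between neighboring grid points stands for a random choice between their two sets, so that $L_{\lambda_2}$ is interpolated linearly.

For a distribution $P$, write $Ph=\int h\,dP$. Let $q(\lambda_1)=PI_{\lambda_1}$ be the acceptance probability, and let $R(\theta)$ be the mean loss given acceptance. Define
$$\psi_\theta(z)=I_{\lambda_1}(x)\,(L_{\lambda_2}(z)-\alpha),\qquad\text{so that}\qquad P\psi_\theta=q(\lambda_1)\,(R(\theta)-\alpha).$$

The target risk $\alpha$ and target acceptance $\xi$ are fixed in $(0,1)$, and $\alpha_0=\min\{\alpha,1-\alpha\}$. Positive constants $c,C$ depend only on $(\alpha,\xi)$. We assume that $0\le m\le n$ and that $n$ exceeds such a constant.

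**Search.** The data consist of a tuning set $D$ of $n$ points, a reserve of $m$ points, and a test point $Z=(X,Y)$. The empirical measure of $D$ is $P_n$.

A *search* is any measurable rule, possibly using a random seed, that maps $D$ to a threshold $\hat\lambda_1\in\Lambda_1$ accepting at least $\xi(n+1)$ points of $D$. Let $\mathcal A$ be the event that the test point is accepted. This event occurs whenever $g(X)$ is at least the $\lceil\xi(n+1)\rceil$-th largest tuning confidence. Hence $\mathbb P(\mathcal A)\ge\xi$ for exchangeable data, however the search uses the labels.

One example is Algorithm 1 of [1], with this count condition as its lower limit on $\lambda_1$. For each candidate that accepts $n'$ tuning points, it finds the smallest $\lambda_2$ whose total loss on them is at most $\lceil(n'+1)\alpha\rceil-1$. It then picks the candidate with the smallest mean set size. We call this the *size search*.

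**Calibration after search.** A *calibrator* sees $D$, the reserve, and the search with its seed. It returns $\hat\lambda_2$ and may not change $\hat\lambda_1$. It is *i.i.d.-valid* if
$$\mathbb E[L_{\hat\lambda_2}(Z)\mid\mathcal A]\le\alpha \tag{1}$$
whenever the $n+m+1$ points are i.i.d. It is *exchangeably valid* if (1) holds whenever they are exchangeable.

Let $\hat R=R(\hat\lambda_1,\hat\lambda_2)$ be the realized risk. For i.i.d. data from $P$, the *cost* of a valid calibrator is
$$\operatorname{cost}(P)=\big(\alpha-\mathbb E[\hat R\mid\mathcal A]\big)+\mathbb E\big[(\hat R-\alpha)^2\mid\mathcal A\big].$$
The first term charges for conservativeness. The second charges for meeting the target only by averaging very large and very small sets.

**Remark (Relation to set size).** The definition is motivated by a Taylor expansion. Suppose that lowering the risk from $\alpha$ to $\alpha-t$ changes the mean set size by $st+Ht^2$, with $s,H>0$. The mean excess size is then comparable to the cost. If the slope $s$ depends on $\lambda_1$, there is also a covariance term. It is at most $\sqrt{\operatorname{cost}(P)}$ times the standard deviation of $s(\hat\lambda_1)$ given $\mathcal A$.

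## 3 Related Work

**Conformal Risk Control and Abstention.** Conformal risk control [3] is exactly valid for a monotone loss, and it leaves $O(1/n)$ of the risk unused when the loss is continuous. SCRC [1] extends its validity to symmetric selection rules. Learn then Test [5] and the joint certificate of Yu and Liu [6] allow tuned thresholds through simultaneous confidence bounds, whose margins are of order $n^{-1/2}$ at fixed targets. Bai and Jin [7] control selective risks with an acceptance rule of their own, built from e-values.

**Conformal Prediction after Selection.** Yang and Kuchibhotla [8] analyze splitting and uniform margins when the smallest of several conformal sets is chosen. Liang, Zhu and Barber [9] and Jin and Ren [10] restore exact validity without splitting, by rerunning the selection with hypothesized test labels. These corrections rest on exchangeability. To our knowledge, the best cost previously available for an arbitrary search is that of the two standard remedies, $\tilde O(\min\{n^{-1/2},m^{-1}\})$.

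Vovk [11] shows that, without selection, the i.i.d. assumption offers only limited gains over conformal prediction. Our results show a polynomial gain after a threshold search.

**Estimation after Selection.** Cohen and Sackrowitz [12] and Fithian, Sun and Taylor [13] combine selection data with fresh data in parametric models.

Our construction borrows several ideas. Measuring optimism by perturbing the data is the idea of generalized degrees of freedom and covariance penalties [14, 15]. Extrapolating to zero perturbation is the idea of SIMEX [16], and repeated bias correction appears in the iterated bootstrap [17]. The dyadic decomposition of thresholds is standard in private counting [18]. Theorem 4 uses Shamir's secret sharing [19], in the spirit of cryptographic lower bounds for adaptive data analysis [20].

## 4 Method

For i.i.d. data, (1) is equivalent to $\mathbb E[P\psi_{\hat\theta}]\le0$. The calibrator controls $P_n\psi_{\hat\theta}$ directly, so it only needs to cancel the optimism $\mathbb E[(P-P_n)\psi_{\hat\theta}]$. We separate the dependence of $\psi_\theta(z)$ on $\theta$ and on $z$, express the optimism as a derivative, and estimate that derivative from the reserve.

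### 4.1 Factorizing the Two Thresholds

Let $b=1+\lceil\log_2M\rceil$ and $\Gamma=4b^2$.

**Lemma 1.** *There are a random variable $\omega$ with a known law, and functions $s_\omega(\theta)\in[-1,1]$ and $h_\omega(z)\in[0,1]$, such that*
$$\psi_\theta(z)=\Gamma\,\mathbb E_\omega[s_\omega(\theta)h_\omega(z)]\qquad\text{for all }\theta,z.$$
*Consequently, for i.i.d. data, $\Delta=\sup_\theta|(P-P_n)\psi_\theta|$ satisfies $\mathbb E\Delta^2\le\Gamma^2/(4n)$.*

*Proof.* The dyadic intervals of $\{1,\dots,2^{b-1}\}$ have $b$ possible lengths. Each prefix $\{1,\dots,j\}$ is a disjoint union of such intervals, with at most one of each length.

Draw a length uniformly, and give the intervals of that length independent fair signs. Let $v(i)$ be the sign of the interval containing $i$. Let $u(j)$ be the sign of the interval of that length used by the prefix $j$, or zero if there is none. Then
$$\mathbb E[u(j)v(i)]=\mathbf 1\{i\le j\}/b,\qquad \mathbb E\,u(j)=0.$$
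Let $\omega$ consist of two independent copies $(u,v)$ and $(u',v')$.

Order both grids increasingly, let $M'=|\Lambda_2|$, and let $\lambda_1,\lambda_2$ have indices $j,j'$. Let $i(x)$ be the first index at which $x$ is accepted. Let $d_i(z)\ge0$ be the drop in loss between grid points $i-1$ and $i$, with $d_1=0$. These drops sum to one, so
$$I_{\lambda_1}(x)=b\,\mathbb E[u(j)v(i(x))],\qquad L_{\lambda_2}(z)-\alpha=b\,\mathbb E\Big[\big((1-\alpha)u'(M')-u'(j')\big)\sum_i d_i(z)v'(i)\Big].$$
Set
$$s_\omega(\theta)=\tfrac12u(j)\big((1-\alpha)u'(M')-u'(j')\big),\qquad h_\omega(z)=\tfrac12\Big(1+v(i(x))\sum_i d_i(z)v'(i)\Big).$$
Since $\mathbb E s_\omega(\theta)=0$, multiplying the two identities gives the factorization on the grid. Between grid points, interpolate $s_\omega$ linearly in $\lambda_2$.

Finally, $\Delta\le\Gamma\,\mathbb E_\omega|(P-P_n)h_\omega|$, and each $h_\omega$ has variance at most $1/4$. Jensen's inequality gives the second claim. ∎

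### 4.2 Measuring Optimism by Replacement

For $m\ge1$, define
$$k=\lceil\log_2n\rceil,\qquad \tau=\min\Big\{\frac1{\sqrt n},\frac m{6kn}\Big\},\qquad \eta=\frac{4k^2\Gamma}{n\tau}.$$
Let $t_i=(1-\cos(i\pi/k))/2$ for $0\le i\le k$. Let $w_i$ be the derivative at zero of the $i$-th Lagrange basis polynomial for these nodes. Every polynomial $F$ of degree at most $k$ then satisfies
$$F'(0)=\sum_i w_iF(t_i). \tag{2}$$
The product formula for the basis shows that $w_i$ has sign $(-1)^{i+1}$. The $k$-th Chebyshev polynomial, evaluated at $1-2t$, takes the value $(-1)^i$ at $t_i$ and has derivative $-2k^2$ at zero. Substituting it into (2) gives $\sum_i|w_i|=2k^2$.

A **replacement step** turns a dataset $D$ into a triple $(D',\omega,\sigma)$:

1. Draw $\omega$ as in Lemma 1.
2. Independently draw an index $i$ with probability $|w_i|/(2k^2)$, and set $\sigma=\operatorname{sign}(w_i)$.
3. Independently replace each point $z$ of $D$, with probability $\tau t_ih_\omega(z)$, by an unused point of the reserve.

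**Lemma 2.** *Suppose that $D$ and an unlimited reserve are i.i.d. from $P$. For every measurable function $U_\omega(D)\in[-1,1]$,*
$$\Big|\,\Gamma\,\mathbb E\big[U_\omega(D)(P-P_n)h_\omega\big]-\frac\eta2\,\mathbb E\big[\sigma U_\omega(D')\big]\Big|\le\frac\eta{2n}.$$

*Proof.* Fix $\omega$, write $\bar h=h_\omega-Ph_\omega$, and let $D=(Z_1,\dots,Z_n)$. Replacing each point $z$ with probability $th_\omega(z)$ produces an i.i.d. sample with density $1-t\bar h$ relative to $P$. The mean of $U_\omega$ on that sample is
$$F(t)=\mathbb E\Big[U_\omega(D)\prod_{i=1}^n\big(1-t\bar h(Z_i)\big)\Big]=\sum_{j=0}^nc_jt^j,$$
and $c_1=n\,\mathbb E[U_\omega(D)(P-P_n)h_\omega]$.

Products of the $\bar h(Z_i)$ over distinct index sets are orthogonal, and $P\bar h^2\le1/4$. The Cauchy–Schwarz inequality therefore gives
$$|c_j|\le\binom nj^{1/2}2^{-j}\le(\sqrt n/2)^j.$$
On $[0,\tau]$, the terms of degree above $k$ contribute at most $2^{-k}\le1/n$ in absolute value. Applying (2) to the remaining terms of $t\mapsto F(\tau t)$ yields
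$$\Big|\mathbb E[\sigma U_\omega(D')\mid\omega]-\frac{\tau c_1}{2k^2}\Big|\le\frac1n.$$
Multiply by $\eta/2=2k^2\Gamma/(n\tau)$ and average over $\omega$. ∎

**Remark.** The lemma requires no regularity of $U$, because averaging over an i.i.d. sample makes $F$ smooth on the scale $n^{-1/2}$. The gain over splitting comes from targeting the replacements. Replacing $m$ random points moves a sample sum by about $\sqrt m$, whereas replacing points according to $h_\omega$ can move it by order $m$.

### 4.3 Second Stage Control

Subtracting an estimate of the optimism changes $\hat\lambda_2$, and this change creates new optimism. We handle the feedback by randomizing between two thresholds. The correction is then linear and can be summed as a geometric series.

Fix the seed of the search, and use it in all reruns. On any dataset, $P_n\psi_{(\hat\lambda_1,\lambda_2)}$ moves continuously from at least $\xi(1-\alpha)$ to at most $-\xi\alpha$ as $\lambda_2$ increases. If $\eta\le\xi\alpha_0$, we can therefore define $\theta_\pm(D)=(\hat\lambda_1(D),\lambda_\pm(D))$ by taking the smallest solutions of
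$$P_n\psi_{\theta_\pm(D)}=\pm\eta .$$

---

**Algorithm 1: SCRC-R**

**Input:** tuning set $D_0=D$, reserve, search, levels $\alpha$ and $\xi$.
**Output:** second-stage threshold $\hat\lambda_2$.

1. If $\eta>\xi\alpha_0$, return $1$.
2. For $l=1,\dots,k$:
   - Apply a replacement step to $D_{l-1}$ to obtain $(D_l,\omega_l,\sigma_l)$. If the reserve runs out, return $1$.
   - Rerun the search on $D_l$, and set $a_l^\pm=\tfrac12\sigma_l\big[s_{\omega_l}(\theta_+(D_l))\pm s_{\omega_l}(\theta_-(D_l))\big]$.
   - Set $V_l=a_1^-\cdots a_{l-1}^-\,a_l^+$.
3. Set $\zeta=\sum_{l=1}^k(-1/2)^lV_l$, which lies in $[-1,1]$.
4. With probability $2/(\alpha\xi n)$, return $1$.
5. Return $\lambda_+(D)$ with probability $(1+\zeta)/2$, and $\lambda_-(D)$ otherwise.

---

**Theorem 3 (Exact control after any search).** *For every search, SCRC-R is i.i.d.-valid, and for every $P$,*
$$\operatorname{cost}(P)\le C\eta^2\le C\,\Gamma^2\log^4n\,\Big(\frac1n+\frac{\log^2n}{m^2}\Big).$$
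*If $\eta\le\xi\alpha_0$, its selective risk lies in $[\alpha-C/n,\alpha]$. There is also an i.i.d.-valid calibrator that uses no reserve and has cost at most $C\Gamma/\sqrt n$.*

*Proof.* If $\eta>\xi\alpha_0$, the output has zero loss and cost at most $2\le C\eta^2$. Assume from now on that $\eta\le\xi\alpha_0\le1/2$.

(Risk) First suppose that the reserve is unlimited and Step 4 is omitted. Run one extra step to define $V_{k+1}$. Put $f^\pm=(\psi_{\theta_+(D)}\pm\psi_{\theta_-(D)})/2$. Then $P_nf^+=0$, $P_nf^-=\eta$, and
$$\mathbb E[P\psi_{\hat\theta}]=\mathbb E[Pf^+]+\sum_{l=1}^k(-1/2)^l\,\mathbb E[V_l\,Pf^-]. \tag{3}$$
Let $U^\pm_\omega(D)=[s_\omega(\theta_+(D))\pm s_\omega(\theta_-(D))]/2$. Lemma 1, followed by Lemma 2 applied to $U^+$, gives
$$\mathbb E[Pf^+]=\tfrac\eta2\,\mathbb EV_1+e_0,\qquad|e_0|\le\eta/(2n).$$

Next let $v_l(D)=\mathbb E[V_l\mid D_0=D]\in[-1,1]$. Each step uses fresh reserve points, so the datasets form a time-homogeneous Markov chain. Hence
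$$\mathbb EV_{l+1}=\mathbb E\big[\sigma_1U^-_{\omega_1}(D_1)\,v_l(D_1)\big].$$
Lemma 2 applied to $U^-_\omega v_l$ now gives
$$\mathbb E[V_l\,Pf^-]=\eta\,\mathbb EV_l+\mathbb E[v_l(D)(P-P_n)f^-]=\eta\,\mathbb EV_l+\tfrac\eta2\,\mathbb EV_{l+1}+e_l,$$
with $|e_l|\le\eta/(2n)$. Substituting into (3), the sum telescopes:
$$\big|\mathbb E[P\psi_{\hat\theta}]\big|=\Big|\tfrac\eta2(-1/2)^k\,\mathbb EV_{k+1}+\sum_{l=0}^k(-1/2)^le_l\Big|\le\frac{3\eta}{2n}\le\frac1n.$$

Now restore the finite reserve. The number of replacements is stochastically dominated by a binomial variable with parameters $(kn,\tau)$, whose mean is at most $m/6$. By the Chernoff bound, the reserve runs out with probability at most $2^{-m}$. This is at most $1/n$, because $\eta\le1/2$ forces $m\ge k$. Since $\psi$ takes values in an interval of length one, we have $|\mathbb E[P\psi_{\hat\theta}]|\le2/n$ without Step 4.

Returning $1$ gives $\mathbb E[P\psi]=-\alpha\,\mathbb P(\mathcal A)\le-\alpha\xi$. With Step 4 included, therefore,
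$$-C/n\le\mathbb E[P\psi_{\hat\theta}]\le\frac2n-\frac2{\alpha\xi n}\,\alpha\xi=0.$$
Dividing by $\mathbb P(\mathcal A)\ge\xi$ places the selective risk in $[\alpha-C/n,\alpha]$.

(Fluctuation) We have $\mathbb E[(\hat R-\alpha)^2\mid\mathcal A]\le\xi^{-1}\mathbb E[q(\hat\lambda_1)(\hat R-\alpha)^2]$. Steps 2 and 4 return $1$ with total probability at most $C/n$. Otherwise $|P\psi_{\hat\theta}|\le\eta+\Delta$.

If $\Delta\le\alpha\xi/2$, then $q(\hat\lambda_1)\ge\xi/2$, because $\psi_{(\lambda_1,1)}=-\alpha I_{\lambda_1}$. In that case
$$q(\hat\lambda_1)(\hat R-\alpha)^2=(P\psi_{\hat\theta})^2/q(\hat\lambda_1)\le2(\eta+\Delta)^2/\xi.$$
If $\Delta>\alpha\xi/2$, the left side is at most $1\le C\Delta^2$. Lemma 1 bounds the total by $C(\eta^2+\Gamma^2/n)\le C\eta^2$.

(No reserve) If $\Gamma/(2\sqrt n)>\alpha\xi$, return $1$. Otherwise solve $P_n\psi_{\hat\theta}=-\Gamma/(2\sqrt n)$. Since $\mathbb E\Delta\le\Gamma/(2\sqrt n)$, this choice is valid and leaves at most $C\Gamma/\sqrt n$ of the risk unused. The fluctuation is bounded as above. ∎

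**Remark (Searching over models).** The search may also choose among $N$ fixed pairs of classifier and confidence score. Add a uniform model index to $\omega$, and set $s_\omega(\theta)=0$ unless $\theta$ uses that model. Lemma 1 and Theorem 3 then hold with $N\Gamma$ in place of $\Gamma$.

## 5 Lower Bounds

### 5.1 Setup

All lower bounds use one model with two labels. The label $Y\in\{0,1\}$ is Bernoulli$(p)$. The sets at $\Lambda_2=\{0,\frac12,1\}$ are $\emptyset$, $\{0\}$ and $\{0,1\}$, and the loss is miscoverage. Let $\kappa=1-|2\lambda_2-1|$. Then
$$L_{\lambda_2}(z)-\alpha=r+\kappa(y-\alpha),\qquad 1-\kappa\le|r|/\alpha_0, \tag{4}$$
where $r=(1-\alpha)(1-\kappa)$ for $\lambda_2\le\frac12$ and $r=-\alpha(1-\kappa)$ otherwise. Unless stated otherwise, $r$, $\kappa$ and the test loss $L$ are evaluated at $\hat\lambda_2$.

The confidence $g$ is Bernoulli with mean $q_0=(1+\xi)/2$, independent of everything else, and $\Lambda_1=\{0,1\}$. The search computes a bit $J$. It accepts all inputs if $J=1$ or if fewer than $\xi(n+1)$ tuning points have $g=1$. Otherwise it accepts only inputs with $g=1$.

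Let $Q=\mathbf 1_{\mathcal A}$. When $J$ does not depend on the confidences, averaging over them turns $Q$ into $1-\gamma(1-J)$, where $\gamma\ge(1-\xi)/4$ for large $n$.

In this model $\hat R-\alpha=r+\kappa(p-\alpha)$. A valid calibrator with cost at most $\varepsilon$ satisfies
$$-\varepsilon\le\mathbb E[Q(\hat R-\alpha)]\le0,\qquad\mathbb E[Q(\hat R-\alpha)^2]\le\varepsilon. \tag{5}$$
The proofs below are unchanged if $\hat\lambda_2$ may also depend on the test confidence, as it does in SCRC-T.

### 5.2 I.i.d. Data

The calibrator knows the search and has unlimited computation. We construct a search whose behavior is nevertheless hidden on every dataset that the reserve is too small to reach.

**Theorem 4 (Optimality for i.i.d. data).** *For each $n$ there is a search, with $M=3$, such that for every $m\le n$ every i.i.d.-valid calibrator satisfies*
$$\sup_P\operatorname{cost}(P)\ge c\,\Big(\min\Big\{\frac1{\sqrt n},\frac1{(m+1)^2}\Big\}+\frac1n\Big).$$

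*Proof.* Let $\varepsilon$ denote the supremum. Take $\delta=c_1/\sqrt n\le\alpha_0/2$, with $c_1$ so small that $2n$ Bernoulli draws at $p=\alpha+\delta$ and at $p=\alpha-\delta$ have total variation distance at most $1/2$. We use only these two values of $p$.

(The search) Fix a finite field $\mathbb F$ with more than $n^3$ elements, and a function $\varphi:\mathbb Z\to\{0,1\}$. A *key* for $\varphi$ consists of polynomials $A_j,B_j$ over $\mathbb F$, for $0\le j\le n$, with
$$\deg A_j<j,\qquad\deg B_j<n-j,\qquad A_j(0)+B_j(0)=\varphi(j).$$
In particular, $A_0=B_n=0$.

Each point carries as extra features a uniform identifier $e\in\mathbb F\setminus\{0\}$ and a vector of shares. The shares are $(A_j(e))_j$ if $Y=1$, and $(B_j(e))_j$ if $Y=0$. A value of $p$ and a key thus determine a distribution $P$.

Let $T_0$ be the number of tuning labels equal to one. If two tuning identifiers coincide, which has probability at most $1/n$, the search sets $J=1$. Otherwise it interpolates $A_{T_0}$ and $B_{T_0}$ from the shares, and sets $J=\mathbf 1\{A_{T_0}(0)+B_{T_0}(0)=1\}$. This rule does not depend on $\varphi$, but its output equals $\varphi(T_0)$.

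(What the calibrator sees) Draw the key uniformly given $\varphi$. Let $T$ be the number of ones among all $n+m$ observed labels.

If $j>T$, then $A_j$ is observed at no more than $j-1$ distinct nonzero points. Its values there are uniform and independent of $(A_j(0),B_j)$, and the law of $B_j$ does not depend on $\varphi(j)$. The data therefore carry no information about $\varphi(j)$. The same holds when $j<T-m$, with the roles of $A_j$ and $B_j$ exchanged.

Given $T$, the arrangement of the labels does not depend on $p$. Hence the conditional law of the data depends on $(p,\varphi)$ only through the window
$$\pi=(\varphi(T-m),\dots,\varphi(T)).$$
Put $W=Qr$. Let $\mu(T,\pi)$ and $\bar\mu(T,\pi)$ be the conditional means of $W$ and $|W|$.

(The term $1/n$) Take $\varphi\equiv1$ and any fixed key, so that $Q=1$. For every $\lambda_2$, (4) gives
$$(r+\kappa\delta)^2+(r-\kappa\delta)^2=2r^2+2\kappa^2\delta^2\ge\delta^2/2.$$
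The two data distributions share mass at least $1/2$, so $\varepsilon\ge\delta^2/8$.

(Consequences of a small cost) By (4), (5) and $\delta\le\sqrt{8\varepsilon}$, every distribution in our family satisfies
$$\mathbb E|W|\le\sqrt\varepsilon+\delta\le4\sqrt\varepsilon,\qquad\big|\mathbb E[W+(p-\alpha)Q]\big|\le\varepsilon+4\delta\sqrt\varepsilon/\alpha_0. \tag{6}$$
Both inequalities remain true after averaging over a prior.

(Three priors) Let $p$ be uniform on $\{\alpha\pm\delta\}$, and let $\Phi(t)=\mathbb P(p=\alpha+\delta\mid T=t)$. This is a logistic function whose log-odds have slope $\beta\le C\delta$. It extends to a distribution function on $\mathbb Z$ satisfying $\Phi(t)-\Phi(t-1)\le\beta\Phi(t)$. We draw $\varphi$ in three ways, with expectations $\mathbb E_1,\mathbb E_2,\mathbb E_3$:

1. $\varphi$ is the constant $\mathbf 1\{p=\alpha+\delta\}$.
2. $\varphi(j)=\mathbf 1\{j\ge j_0\}$, where $j_0$ is independent of $p$ and has distribution function $\Phi$.
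3. $\varphi$ alternates runs of $m+1$ zeros and $m+1$ ones, with an independent uniform phase.

The law of $T$ is the same in all three cases. Moreover,
$$\mathbb E[(p-\alpha)Q]=\tfrac{\gamma\delta}2\big(\mathbb P(J=1\mid p=\alpha+\delta)-\mathbb P(J=1\mid p=\alpha-\delta)\big).$$
The difference of probabilities is at least $1-1/n$ under the first prior. Under the second it is at most $1/2$, by the choice of $\delta$. Thus (6) implies
$$\gamma\delta/8\le2\varepsilon+C\delta\sqrt\varepsilon+|\mathbb E_1W-\mathbb E_2W|. \tag{7}$$

Given $T=t$, the first two priors both produce the all-zero window with probability $1-\Phi(t)$. The first puts the remaining mass on the all-one window $\mathbf 1$. The second moves part of this mass to the windows $\pi_1,\dots,\pi_m$, where $\pi_i$ consists of zeros followed by $i$ ones. Each $\pi_i$ receives mass at most $\beta\Phi(t)$. Under the third prior, each $\pi_i$ has probability $1/(2m+2)$. Therefore
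$$
\begin{aligned}
|\mathbb E_1W-\mathbb E_2W|&\le\beta\sum_{i=1}^m\mathbb E\big[\Phi(T)\bar\mu(T,\mathbf 1)+\bar\mu(T,\pi_i)\big]\\
&\le\beta m\,\mathbb E_1|W|+\beta(2m+2)\,\mathbb E_3|W|\le C(m+1)\delta\sqrt\varepsilon .
\end{aligned}
$$
By (7), either $\varepsilon\ge c\delta$ or $\varepsilon\ge c/(m+1)^2$. Together with $\varepsilon\ge\delta^2/8$, this proves the theorem. ∎

Theorems 3 and 4 determine the optimal worst-case cost for i.i.d. data, up to powers of $\log n$ and $\log M$.

### 5.3 Exchangeable Data

**Theorem 5 (Splitting is optimal under exchangeability).** *For every search, some exchangeably valid calibrator has cost at most $C/(m+1)$. For every $m\le n$, there is a search for which every exchangeably valid calibrator satisfies $\sup_P\operatorname{cost}(P)\ge c/(m+1)$.*

*Proof.* (Upper bound) Suppose that $N$ reserve points are accepted. Return the smallest $\lambda_2$ whose total loss on them is at most $\alpha(N+1)-1$, or return $1$ if there is none.

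Condition on $D$, the seed and the set of accepted indices, which includes the test index. The accepted points are then exchangeable. By [3, Theorems 1 and 2], this rule has risk at most $\alpha$ for continuous monotone losses in $[0,1]$, and risk at least $\alpha-2/(N+1)$ when the points are i.i.d.

Each curve $\lambda_2\mapsto L_{\lambda_2}(z)$ is a survival function. By the Dvoretzky–Kiefer–Wolfowitz and Jensen inequalities, the uniform deviation of the empirical loss has second moment at most $C/N$ for $N\ge1$. The cost given $N$ is thus at most $C/(N+1)$. Finally, $N$ is binomial given $\hat\lambda_1$, so $\mathbb E[(N+1)^{-1}\mid\mathcal A]\le1/(\xi(m+1))$.

(Lower bound) Theorem 4 covers the case $m+1\ge c_2n$ for any fixed $c_2>0$. Assume that $m+1<c_2n$.

Take $p=\alpha$ and $\nu=(m+1)^{-1/2}$. Let the search set $J=1$ with probability $(1+\cos\nu T_0)/2$, where $T_0$ counts the ones in $D$. Let $T^+$ count the ones among all $n+m+1$ labels.

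Given $T^+$, the data are exchangeable, so validity forces $\mathbb E[Q(L-\alpha)\mid T^+]\le0$. If the cost is $\varepsilon$, then by (5) this conditional expectation has $L^1$ norm at most $\varepsilon$. Also, (4) gives
$$|Q(L-\alpha)-Q(Y-\alpha)|\le(1+1/\alpha_0)\,Q|r|, \tag{8}$$
and (5) gives $\mathbb E[Qr^2]\le\varepsilon$. Hence
$$\big|\mathbb E[Q(Y-\alpha)e^{\mathrm i\nu T^+}]\big|\le\varepsilon+C\sqrt\varepsilon. \tag{9}$$

Write $\chi(\nu)=1-\alpha+\alpha e^{\mathrm i\nu}$. By independence, the expectation in (9) equals
$$\alpha(1-\alpha)(e^{\mathrm i\nu}-1)\,\chi(\nu)^m\Big[\Big(1-\frac\gamma2\Big)\chi(\nu)^n+\frac\gamma4\big(1+\chi(2\nu)^n\big)\Big].$$
Since $|\chi(\nu)|^2=1-4\alpha(1-\alpha)\sin^2(\nu/2)$, we have $|\chi(\nu)|^{2m}\ge3/4$. Both $|\chi(\nu)|^n$ and $|\chi(2\nu)|^n$ are at most $e^{-cn/(m+1)}$. For small enough $c_2$, the modulus of the expression is therefore at least $c\nu$. Now (9) gives $\varepsilon\ge c\nu^2$. ∎

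### 5.4 The Size Search

The searches above were designed to be difficult. The next result concerns the search proposed in [1].

**Proposition 6.** *Consider the size search in the model of Section 5.1, with $p=\alpha$.*

1. *The pair of thresholds found by the search has selective risk at least $\alpha+c/\sqrt n$.*
2. *If $m+1\le n/\log^3n$, every exchangeably valid calibrator has cost at least $c/\big(\sqrt{n(m+1)}\,\log n\big)$.*

*Proof.* Let $J=1$ when the search accepts all inputs, and $J=0$ otherwise. Define
$$G_1=P_n[g(Y-\alpha)],\qquad G_0=P_n[(1-g)(Y-\alpha)],\qquad S=n\,(G_1/q_0-G_1-G_0).$$
By Hoeffding's inequality, $|G_0|$, $|G_1|$ and $|P_ng-q_0|$ are at most $\sqrt{\log n/n}$ outside an event of probability $O(n^{-2})$. That event contributes only $O(n^{-2})$ to the expectations below, and we work on its complement.

For either candidate, let $x$ be the mean of $Y-\alpha$ over the accepted tuning points. Its second threshold solves $r+\kappa x=O(1/n)$. By (4), $r$ and $1-\kappa$ are $O(\sqrt{\log n/n})$, and so $r=-x+O(\log n/n)$. The mean set size $2\lambda_2$ is decreasing in $r$. It follows that $J=\mathbf 1\{S>0\}$ whenever $|S|>C\log n$.

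The vector $\sqrt n(G_0,G_1)$ converges in law to a pair $(N_0,N_1)$ of independent, centered, nondegenerate normal variables, and its second moments are bounded. Hence
$$\sqrt n\,\mathbb E[G_1+JG_0]\longrightarrow\mathbb E\big[N_0\mathbf 1\{N_0<(1/q_0-1)N_1\}\big]<0. \tag{10}$$
At the pair found by the search, $P_n\psi=O(1/n)$, and
$$(P-P_n)\psi=r\,(P-P_n)I_{\hat\lambda_1}-\kappa(G_1+JG_0)=-(G_1+JG_0)+O(\log n/n).$$
This proves the first claim.

For the second, define $G_0^*,G_1^*,S^*$ in the same way from all $n+m+1$ points, and let $J^*=\mathbf 1\{S^*>0\}$. For a large constant $C_1$, consider the near-tie event
$$\mathcal B=\{|S^*|\le C_1\sqrt{m+1}\,\log n\}.$$
The Berry–Esseen theorem gives $\mathbb P(\mathcal B)\le C\sqrt{(m+1)/n}\,\log n$, which tends to zero. Hoeffding's inequality for $S^*-S$ shows that $J=J^*$ outside $\mathcal B$, except with probability $O(n^{-2})$.

Both $\mathcal B$ and $J^*$ are symmetric in the data. Therefore
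$$\mathbb E[\mathbf 1_{\mathcal B^c}Q(Y-\alpha)]=\mathbb E[\mathbf 1_{\mathcal B^c}(G_1^*+J^*G_0^*)]+O(n^{-2})\le-c/\sqrt n.$$
The inequality uses the limit (10) for the starred variables, and the bound $C\sqrt{\mathbb P(\mathcal B)/n}$ on the contribution of $\mathcal B$.

Since $\mathbb E[Q(Y-\alpha)]=0$, we obtain $\mathbb E[\mathbf 1_{\mathcal B}Q(Y-\alpha)]\ge c/\sqrt n$. The data are exchangeable given $\mathcal B$, so validity requires $\mathbb E[\mathbf 1_{\mathcal B}Q(L-\alpha)]\le0$. For a calibrator of cost $\varepsilon$, (8) and the Cauchy–Schwarz inequality now give $c/\sqrt n\le C\sqrt{\varepsilon\,\mathbb P(\mathcal B)}$. The claim follows from the bound on $\mathbb P(\mathcal B)$. ∎

**Remark.** Take $m=\lceil\sqrt n\rceil$. After the size search, SCRC-R has cost $\tilde O(n^{-1})$. Every exchangeably valid calibrator has worst-case cost at least $cn^{-3/4}/\log n$.

## 6 Conclusions

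We determined, up to logarithms, the cost of exact selective risk control after an arbitrary threshold search. Under exchangeability, the labels read by the search cannot improve the worst-case rate, and the rate $1/n$ requires a reserve of order $n$. For i.i.d. data, a reserve of about $\sqrt n$ is necessary and sufficient. In [1] the exchangeability-based method is the more efficient one. Once the threshold is tuned on the labels, this ordering is reversed.

The results have three limitations. First, the logarithmic factors in Theorem 3 are large and we report no experiments, so we make no claim about moderate sample sizes. Second, the cost describes set size only through the expansion in Section 2, and we do not remove the covariance term that arises when competing thresholds have different slopes. Third, the lower bounds concern calibrators that keep the chosen threshold and use the given nested sets. It remains open whether the rate $m^{-2}$ persists when the search learns a selector from an arbitrary class of finite VC dimension.
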